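# Density Clustering in High Intrinsic Dimension with DBSCAN

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the sample size and the parameter minPts required by DBSCAN depend on the intrinsic dimension $d$. Existing guarantees for the unmodified algorithm take minPts exponential in $d$, and Chaudhuri and Dasgupta asked whether order $d\log n$ is enough. We show that order $\log n$ is enough on every manifold of positive reach, with constants independent of both the intrinsic and the ambient dimension. The price is that the radius must be smaller than the thickness of the clusters by a factor of order $\sqrt d$.

We then locate the recovery threshold as a function of minPts. Let $T$ be the expected number of samples in a ball as wide as the thinnest part of a cluster. A plug-in estimator succeeds when $T$ is polynomial in $d$. For bounded densities, optimally tuned DBSCAN needs $T=\varphi^{d+o(d)}$, where $\varphi$ is the golden ratio, and attains this at minPts $\approx1.203^d$. With minPts polynomial in $d$ it needs $T=(\Theta(d/\log d))^{d/2}$. The lower bounds hold for a single density and for all parameter values simultaneously.

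## 1. Introduction

DBSCAN (Ester et al., 1996) calls a sample a *core-point* if its $\varepsilon$-ball contains at least $k=\text{minPts}$ samples, and it joins core-points that are within $\varepsilon$ of each other. The same rule appears in Wishart (1969), and varying $\varepsilon$ gives the HDBSCAN hierarchy (Campello et al., 2015). One radius thus serves both to estimate the density and to connect the points.

Most of the theory uses two radii. Robust single linkage (Chaudhuri and Dasgupta, 2010; Chaudhuri et al., 2014) joins core-points within distance $\alpha\varepsilon$. For $\alpha\ge\sqrt2$ it recovers clusters with $k$ of order $d\log n$. For $\alpha=1$, which is DBSCAN, the same analysis needs $k$ exponential in $d$, and those authors left open whether $k\sim d\log n$ would do. Balakrishnan et al. (2013) extend robust single linkage to manifolds, again with an enlarged linking radius. Sriperumbudur and Steinwart (2012) and Wang et al. (2019) also study modified procedures.

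Our starting point is Jiang (2017), who analyzes the original algorithm on a $d$-dimensional manifold and obtains level-set rates that do not involve the ambient dimension. That result holds for $k\ge K_l(\log n)^2$. Its connectedness proof needs a sample in balls of radius less than $\varepsilon/2$, so $K_l$ is at least of order $2^d$. A common recommendation in practice is $k=2d$ (Schubert et al., 2017). We ask whether the exponential belongs to the proof or to the algorithm.

The answer comes from two effects of high dimension. Picture a cluster as a tube of radius $\sigma$.

- A typical point of an $\varepsilon$-ball lies at distance almost $\varepsilon$ from its center, in a direction almost orthogonal to any given one. The core-points therefore fill a tube of radius about $\rho=\sqrt{\sigma^2-\varepsilon^2}$.
- Most core-points lie near the wall of this tube. For $\varepsilon\le\sqrt2\rho$, only a fraction of about $(1-\varepsilon^2/4\rho^2)^{d/2}$ of their neighbors lie inside it.

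We prove that, up to lower-order factors, the cluster stays in one piece exactly when $k$ times this fraction exceeds one. Small values of minPts therefore work when $\varepsilon\lesssim\sigma/\sqrt d$, and they fail at the sample size in the theorem of Chaudhuri and Dasgupta. Optimizing over $k$ produces the golden ratio.

The main difficulty is to prove connectedness when almost every ball of radius $\varepsilon/2$ is empty. Classical connectivity theorems (Penrose, 2003) keep the dimension fixed. We use a martingale inequality that converts expansion of the underlying space into growth of a sampled cluster.

Several of the other ingredients are borrowed. Branching behavior of high-dimensional geometric graphs goes back to Penrose (1996), and their expansion on spheres is studied by Liu et al. (2023). The factor $\sqrt d$ is familiar from the ball walk (Kannan et al., 1997). We merge large components by the sprinkling method of Ajtai et al. (1982), and we bound expansion by averaging over paths as in Babai and Szegedy (1992).

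## 2. Overview

- Section 3 describes DBSCAN as a graph and proves the exploration inequality (Lemma 1).
- Section 4 introduces the manifold setting and the supporting bounds.
- Section 5 shows that logarithmic minPts suffices in every dimension (Theorem 1) and deduces a Hausdorff bound for level sets (Corollary 1).
- Section 6 gives a sufficient sample size as a function of minPts (Theorem 2).
- Section 7 gives the matching lower bound (Theorem 3).
- Section 8 optimizes the parameters (Corollary 2) and answers the question of Chaudhuri and Dasgupta.

Throughout, $C$ and $c$ are positive universal constants that may change from line to line. In hypotheses, $C$ is sufficiently large and $c$ is sufficiently small. Balls are closed and Euclidean. The volume $v_d$ of the unit ball of $\mathbb R^d$ satisfies

$$c\,d^{-1/2}(2\pi e/d)^{d/2}\le v_d\le(2\pi e/d)^{d/2},\qquad c\sqrt d\le v_{d-1}/v_d\le C\sqrt d. \tag{1}$$

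## 3. Neighborhood Graphs

Let $X$ consist of $n$ i.i.d. samples from a distribution $\mathcal F$ on $\mathbb R^D$.

**Definition 1.** A point $x\in X$ is a *core-point* if $|X\cap B(x,\varepsilon)|\ge k$. The graph $G_\alpha(k,\varepsilon)$ has the core-points as vertices, with an edge between any two at distance at most $\alpha\varepsilon$.

The clusters of DBSCAN are the components of $G_1(k,\varepsilon)$, each enlarged by samples within $\varepsilon$ of it (Jiang, 2017, Lemma 2).

We say that $x$ and $y$ are *$R$-linked through* a set $Y$ if some finite sequence from $x$ to $y$ has steps of length at most $R$ and all its intermediate points in $Y$.

The next lemma says that a sampled cluster is unlikely to stop growing while its neighborhood has a large boundary.

**Lemma 1 (Exploration).** *Let $\mathcal P$ be a Poisson process with finite non-atomic intensity $\nu$ on a Borel space. Fix a symmetric measurable relation whose neighborhoods satisfy $\nu(N(z))\le\Delta$, and put*

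$$Q(U)=\int_U\nu(N(z)\setminus U)\,d\nu(z).$$

*Given a measurable set $U_0$, let $U$ be the smallest set that contains $U_0$ and contains $N(z)$ for every $z\in\mathcal P\cap U$. Then*

$$\mathbb E\exp\left(\frac{Q(U)}{2\Delta}-\frac{\nu(U\setminus U_0)}{\Delta}\right)\le1.$$

*Proof.* Set $E_0=U_0$. Let $U_{j+1}$ be the union of $U_j$ and the sets $N(z)$ for $z\in\mathcal P\cap E_j$, and let $E_{j+1}=U_{j+1}\setminus U_j$. The sets $E_j$ partition $U$. Given the earlier steps, $\mathcal P\cap E_j$ is Poisson with intensity $\nu|_{E_j}$. Reveal its points at independent uniform times in $[j,j+1)$.

Let $V_s$ be the union of $U_0$ and the neighborhoods of the points revealed strictly before time $s$. The function $g_s(z)=\nu(N(z)\setminus V_s)/\Delta$ is predictable and takes values in $[0,1]$. By the exponential formula for Poisson processes,

$$Z_t=\exp\Bigg(-\sum_{z\text{ revealed at }s\le t}g_s(z)+\int_0^t\!\!\int_{E_{\lfloor s\rfloor}}\big(1-e^{-g_s(z)}\big)\,d\nu(z)\,ds\Bigg)$$

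is a nonnegative martingale with $Z_0=1$. As $t\to\infty$, the sum telescopes to $\nu(U\setminus U_0)/\Delta$. Since $V_s\subseteq U$ and $1-e^{-g}\ge g/2$ on $[0,1]$, the limit of the integral is at least $Q(U)/2\Delta$. Fatou's lemma finishes the proof. ∎

## 4. Manifold Setting

### 4.1 Setup

**Assumption 1.** $\mathcal F$ has a density $f$ with respect to the volume measure of a smooth $d$-dimensional submanifold $M\subseteq\mathbb R^D$. The set $M$ is closed, has no boundary, and has reach at least $\tau\in(0,\infty]$.

This includes $M=\mathbb R^d$, with $\tau=\infty$. Write $A^{\oplus r}=\{x\in M:\operatorname{dist}(x,A)\le r\}$. We use the separation condition of Chaudhuri and Dasgupta (2010), with the level made explicit.

**Definition 2.** Let $\lambda,\sigma>0$ and $0<\gamma\le1/2$. Connected sets $A,A'\subseteq M$ are *$(\lambda,\sigma,\gamma)$-separated* if

- $f\ge\lambda$ on $(A\cup A')^{\oplus\sigma}$, and
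- some set $S\subseteq M$ meets every path in $M$ from $A$ to $A'$, and $f\le(1-\gamma)\lambda$ on $S^{\oplus\sigma}$.

A graph *recovers* the pair if $A\cap X$ lies in one component, $A'\cap X$ lies in one component, and no component meets both sets.

We may take $S$ to be closed. We measure the sample size by

$$T=n\lambda v_d\sigma^d.$$

**Remark 1.** On $M=\mathbb R^d$, the problem can be solved with probability $1-\delta$ once $T\ge C\gamma^{-2}(d\log n+\log(1/\delta))$. Indeed, by the relative Vapnik–Chervonenkis bounds for balls, the set $\{x\in\mathbb R^d:|X\cap B(x,\sigma)|\ge(1-\gamma/2)T\}$ then contains $A\cup A'$ and misses $S$. Any exponential requirement on $T$ is therefore a cost of the algorithm.

### 4.2 Parameter Settings

Put $v=v_d\varepsilon^d$ and $m=n\lambda v$. In the upper bounds, $0<\delta\le1/2$, and $\varepsilon$ is determined from $k$ and $\lambda$ by

$$k=(1-\gamma/2)\,m. \tag{2}$$

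The lower bound assumes no relation between $k$ and $\varepsilon$.

### 4.3 Basic Supporting Bounds

We use the standard local description of a manifold of positive reach (Federer, 1959; Niyogi et al., 2008). For $x\in M$, orthogonal projection onto the tangent space $T_xM$ has a local inverse

$$\Psi_x(u)=x+u+g_x(u),\qquad u\in T_xM,\quad |u|\le c\tau.$$

Here $g_x(u)\perp T_xM$, $g_x(0)=0$ and $\|Dg_x(u)\|\le C|u|/\tau$. The image of $\Psi_x$ contains $M\cap B(x,c\tau)$.

Consequently, on $\{|u|\le r\}$ with $r\le c\tau$, the chart multiplies lengths by a factor in $[1,e^{Cr^2/\tau^2}]$ and volumes by a factor in $[1,e^{Cdr^2/\tau^2}]$. In particular,

$$e^{-Cdr^2/\tau^2}\le\frac{\operatorname{vol}(B(x,r)\cap M)}{v_dr^d}\le e^{Cdr^2/\tau^2}. \tag{3}$$

The *patch* $\Omega_x(r)=\Psi_x(\{|u|\le r\})$ contains $B(x,r)\cap M$ and is contained in $B(x,2r)$.

**Lemma 2 (Core-points).** *Assume (2) and $k\ge C\gamma^{-2}\log(n/\delta)$. With probability at least $1-\delta/2$, every $x\in X$ with $\mathcal F(B(x,\varepsilon))\ge(1-\gamma/4)\lambda v$ is a core-point, and no $x\in X$ with $\mathcal F(B(x,\varepsilon))\le(1-3\gamma/4)\lambda v$ is a core-point.*

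*Proof.* Given $x$, its count is $1+\mathrm{Bin}(n-1,\mathcal F(B(x,\varepsilon)))$. Chernoff's inequality bounds either error by $e^{-c\gamma^2k}$. Take a union bound over $X$. ∎

The next lemma reduces connectedness of clusters to a statement about one patch. Its proof is in Appendix A.

**Lemma 3 (Chaining patches).** *Let $\mathcal L\subseteq M$, $\rho\le c\tau$ and $s\ge C(\log(n/\delta)+d\log2d)$. Suppose that for every $a\in\mathcal L$:*

1. *$f\ge\lambda$ on $\Omega_a(\rho)$;*
2. *$n\lambda\operatorname{vol}\big(B(a,(1-\frac1{2d})\rho)\cap M\big)\ge s$;*
3. *any two fixed points of $\Omega_a(\rho)$ are $R$-linked through a Poisson process of intensity $n\lambda/2$ on $\Omega_a(\rho)$, with probability at least $1-e^{-s}$.*

*Then, with probability at least $1-\delta/2$, the following holds for every connected $A\subseteq\mathcal L$. There is a set $Y\subseteq X\cap\bigcup_{a\in\mathcal L}\Omega_a(\rho)$ that is connected by steps of length at most $R$, contains $A\cap X$, and comes within $2\rho$ of every point of $A$.*

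## 5. Consistency with Logarithmic minPts

### 5.1 Separation and Connectedness

A patch of radius $\sqrt d\,\varepsilon$ is wide enough that each of its points keeps a constant fraction of its neighbors inside the patch. This turns out to be enough for connectedness, even though the chart may distort the volume of the patch exponentially.

**Lemma 4 (Wide patches).** *Let $\rho=\sqrt d\,\varepsilon\le c\tau$ and $\kappa\ge Cd\log2d$. Any two fixed points of $\Omega_a(\rho)$ are $\varepsilon$-linked through a Poisson process of intensity $\kappa/v$ on $\Omega_a(\rho)$, with probability at least $1-e^{-c\kappa}$.*

The proof is in Appendix B.

**Theorem 1.** *Assume (2), and suppose that*

$$k\ge C\gamma^{-2}\log(n/\delta),\qquad \varepsilon\le\frac{c\,\min\{\sigma,\ \tau\sqrt\gamma\}}{\sqrt d}. \tag{4}$$

*Then the following hold with probability at least $1-\delta$.*

1. *For every connected $A$ with $f\ge\lambda$ on $A^{\oplus\sigma}$, some component of $G_1(k,\varepsilon)$ contains $A\cap X$ and comes within $\sigma$ of every point of $A$.*
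2. *No $x\in X$ with $f\le(1-\gamma)\lambda$ on $B(x,\varepsilon)\cap M$ is a core-point.*
3. *$G_1(k,\varepsilon)$ recovers every $(\lambda,\sigma,\gamma)$-separated pair.*

*Proof.* By (3) and (4), every $\varepsilon$-ball centered on $M$ meets $M$ in a set of volume between $(1-\gamma/8)v$ and $(1+\gamma/8)v$. Lemma 2 then gives part 2.

Let $\mathcal L=\{a\in M:f\ge\lambda\text{ on }B(a,\sigma)\cap M\}$. We may assume that it is nonempty. Put $\rho=\sqrt d\,\varepsilon$, so that $2\rho+\varepsilon\le\sigma$. By Lemma 2, every sample in a patch $\Omega_a(\rho)$ with $a\in\mathcal L$ is a core-point.

Such a patch has probability at least $\lambda v_d\rho^d=m\,d^{d/2}/n$. Hence $n\ge m\,d^{d/2}$, and so $d\log2d\le C\log n$. Lemma 4 therefore applies with $\kappa=m/2$. The ball in condition 2 of Lemma 3 has volume at least $v/4$, so Lemma 3 applies with $s=cm$ and $R=\varepsilon$. This proves part 1.

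Finally, let $xx'$ be an edge of the graph. The image under $\Psi_x$ of a segment is a path in $M\cap B(x,2\varepsilon)$ from $x$ to $x'$. If this path met $S$, then $B(x,\varepsilon)\cap M\subseteq S^{\oplus\sigma}$, contradicting part 2. So no component meets both $A$ and $A'$, and part 3 follows. ∎

**Remark 2.** The constants do not depend on $d$, $D$ or $\|f\|_\infty$. Balakrishnan et al. (2013) require a radius of order at most $\gamma\tau/d$, and give an example in which ball counts need a radius of order at most $\tau\sqrt{\gamma/d}$. The curvature condition in (4) matches their example. Section 7 shows that the condition $\varepsilon\lesssim\sigma/\sqrt d$ is necessary for small $k$, up to a factor of order $\sqrt{\log d}$.

### 5.2 Hausdorff Error

Theorem 1 gives the level-set bound of Jiang (2017) without an exponential lower limit on minPts.

**Corollary 1.** *Let $A$ be a component of $\{f\ge\lambda_*\}$. Suppose that, for some $0<\check C\le\hat C$ and $\beta,r_c>0$,*

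$$\check C\operatorname{dist}(x,A)^\beta\le\lambda_*-f(x)\le\hat C\operatorname{dist}(x,A)^\beta\qquad\text{for }x\in A^{\oplus r_c}\setminus A.$$

*Put $\gamma=\sqrt{C\log(n/\delta)/k}$, $\lambda=(1-\gamma)\lambda_*$, $\sigma=(\gamma\lambda_*/\hat C)^{1/\beta}$ and $h=(2\gamma\lambda_*/\check C)^{1/\beta}$. If $\gamma\le1/2$, $2h\le r_c$, and (2) and (4) hold, then with probability at least $1-\delta$ some DBSCAN cluster is within Hausdorff distance $2h$ of $A$.*

*Proof.* Part 1 of Theorem 1 gives a component that comes within $\sigma\le h$ of every point of $A$. At distances between $h$ and $2h$ from $A$ we have $f\le(1-2\gamma)\lambda_*\le(1-\gamma)\lambda$. Since $3\varepsilon\le h$, part 2 shows that no core-point has distance from $A$ in $[h+\varepsilon,h+2\varepsilon]$. The component therefore stays within $h+\varepsilon$ of $A$, and its cluster stays within $h+2\varepsilon$. ∎

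## 6. The Threshold as a Function of minPts

Define a continuous decreasing function $w$ on $(1,\infty)$, with $w(1)=\infty$, by

$$w(y)=\begin{cases}\dfrac{y}{2\sqrt{y^2-1}},&1<y\le\sqrt2,\\[2mm] 1/y,&y\ge\sqrt2,\end{cases}$$

and put

$$W_\alpha(k)=\sqrt{1+\alpha^2\,w(\alpha k^{1/d})^2}.$$

We will see that $W_\alpha(k)$ is the critical value of $\sigma/\varepsilon$. The critical sample size is then $T\approx k\,W_\alpha(k)^d$.

The function $w$ has a geometric meaning. Given $y>1$ and a step length $R$, put $\rho=R\,w(y)$. Define $\theta$ by $\cos(\theta/2)=1/y$ if $y\le\sqrt2$, and set $\theta=\pi/2$ otherwise. Then

$$2\rho\sin(\theta/2)\le R,\qquad \rho\sin\theta=R/y, \tag{5}$$

with equality in the first relation when $y\le\sqrt2$. In that case $R/y$ is the radius of the intersection of a sphere of radius $\rho$ with a sphere of radius $R$ centered on it.

**Lemma 5 (Narrow patches).** *Let $d\ge3$ and $d^{-1/2}\le\theta\le\pi/2$. Let $\mathcal P$ be a Poisson process of constant intensity $\ell$ on $B(0,\rho)\subset\mathbb R^d$, and suppose that $\kappa:=\ell v_d(\rho\sin\theta)^d\ge Cd^2$. Any two fixed points of the ball are $2\rho\sin(\theta/2)$-linked through $\mathcal P$, with probability at least $1-e^{-c\kappa/\sqrt d}$.*

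The proof is in Appendix C.

**Theorem 2.** *Let $d\ge3$, $1\le\alpha\le2$ and $\Lambda\ge1$. Suppose that $f\le\Lambda\lambda$ and $\tau\ge C\sigma\sqrt{d/\gamma}$. Put $L=Cd^2\log(n/\delta)$, let $k\ge\gamma^{-2}L$, and assume (2). If*

$$T\ \ge\ e^{C\sqrt{d\log(\Lambda/\gamma)}}\;k\,W_\alpha(k/L)^d,$$

*then with probability at least $1-\delta$, $G_\alpha(k,\varepsilon)$ recovers every $(\lambda,\sigma,\gamma)$-separated pair.*

*Proof.* Write $W=W_\alpha(k/L)$. Since $T=m(\sigma/\varepsilon)^d$ and $m\le2k$, the hypothesis gives

$$\sigma\ge(1+\zeta)\,\varepsilon W,\qquad \zeta=C'\sqrt{\log(\Lambda/\gamma)/d},$$

where $C'$ may be taken as large as we wish. On radii up to $3\sigma$, the charts stretch lengths by at most $1+1/d$ and volumes by at most $2$. Every $\varepsilon$-ball centered on $M$ meets $M$ in a set of volume between $(1-\gamma/8)v$ and $(1+\gamma/8)v$. We work on the event of Lemma 2, and define $\mathcal L$ as in the proof of Theorem 1.

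*Links.* Apply (5) with $R=\alpha\varepsilon$ and $y=\alpha(k/L)^{1/d}$. Then

$$\rho^2+\varepsilon^2=\varepsilon^2W^2,\qquad n\lambda v_d(\rho\sin\theta)^d=mL/k\ge L.$$

Also $y\ge4^{1/d}$, which gives $\theta\ge d^{-1/2}$. Put $\rho'=(1-1/d)\rho$, so that $\Omega_a(\rho')\subseteq B(a,\rho)$.

A Poisson process of intensity $n\lambda/2$ on this patch pulls back to one of intensity at least $n\lambda/2$ in the chart. Lemma 5 applies there with $\kappa\ge L/8$, and its steps have length at most $\alpha\varepsilon$ when mapped to $M$. Thus Lemma 3 applies to the patches $\Omega_a(\rho')$, $a\in\mathcal L$, with $s=cL/\sqrt d$.

*The linking points are core-points.* Let $z\in\Omega_a(\rho')$ with $a\in\mathcal L$, and let $u$ be uniform in the $\varepsilon$-ball of $T_zM$. Put $t=\sqrt{2\log(16/\gamma)/d}$. The standard bound for caps of a ball gives

$$\mathbb P(\langle z-a,u\rangle>t\rho\varepsilon)\le e^{-dt^2/2}=\gamma/16.$$

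Outside this event,

$$|\Psi_z(u)-a|\le\sqrt{\rho^2+\varepsilon^2+2t\rho\varepsilon}+C\varepsilon^2/\tau\le(1+t/2)\varepsilon W+\varepsilon/\sqrt d\le\sigma.$$

So the part of $B(z,\varepsilon)\cap M$ outside $B(a,\sigma)$ has volume at most $\gamma v/8$. Hence $\mathcal F(B(z,\varepsilon))\ge(1-\gamma/4)\lambda v$, and all samples in the patches are core-points. Together with Lemma 3, this proves connectedness.

*Separation.* Fix $A,A',S$, and let $O$ be the union of the components of $M\setminus S$ that meet $A$. We call $O$ and $M\setminus O$ the two sides. Two points outside $S^{\oplus\sigma}$ that are joined by a path in $M$ of length at most $2\sigma$ lie on the same side, because the path avoids $S$.

For a core-point $x$, put $H_x=(B(x,\varepsilon)\cap M)\setminus S^{\oplus\sigma}$. By Lemma 2,

$$(1-3\gamma/4)v\le(1-\gamma)(1+\gamma/8)v+\Lambda\operatorname{vol}(H_x),$$

so $\operatorname{vol}(H_x)\ge\gamma v/(8\Lambda)$. Call $x$ *inner* if at least half the volume of $H_x$ lies in $O$. Points of $A\cup A'$ are outside $S^{\oplus\sigma}$, so for these points all of $H_x$ is on the same side as $x$. Thus core-points in $A$ are inner, and those in $A'$ are not.

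If a component meets both sets, it has an edge $xx'$ with $x$ inner and $x'$ not inner. Put

$$b=\Psi_x^{-1}(x'),\qquad V=\Psi_x^{-1}(H_x\cap O),\qquad V'=\Psi_x^{-1}(H_{x'}\setminus O).$$

Both $V$ and $V'-b$ lie in $B(0,\varepsilon)$ and have Lebesgue measure at least $\gamma v/(32\Lambda)$.

We use the midpoint argument of Arias-de-Reyna et al. (1998). If these two sets were at distance at least $\zeta\varepsilon$, their midpoints would lie in a ball of radius $\varepsilon\sqrt{1-\zeta^2/4}$. The Brunn–Minkowski inequality would then give $\gamma/(32\Lambda)\le e^{-d\zeta^2/8}$, which is false.

Hence some segment from $V$ to $V'$ has length at most $|b|+\zeta\varepsilon\le(2+\zeta)\varepsilon$. Its image in $M$ has length at most $(1+1/d)(2+\zeta)\varepsilon\le2\sigma$. It joins two points outside $S^{\oplus\sigma}$ on opposite sides, a contradiction. ∎

## 7. Lower Bound

We first show that a tube narrower than the critical radius contains no long chain of samples.

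**Lemma 6 (Chains in a tube).** *Let $M=\mathbb R^d$ with $d\ge2$, and let $f\le\lambda$. Fix $a>0$, $y\ge1$, $j\ge1$ and a line. Consider sequences of $j+1$ distinct samples that have steps of length at most $ya$ and stay within distance $ya\,w(y)$ of the line. Their expected number is at most*

$$n\,e^{d/2}\,\big(Cdy\cdot n\lambda v_da^d\big)^j.$$

*Proof.* Fix the first point. It suffices to bound the Lebesgue measure of the possible continuations by $e^{d/2}(Cdy\,v_da^d)^j$. This is immediate for $y=1$.

For $y>1$, take $R=ya$, and take $\rho,\theta$ as in (5), so that $\rho\sin\theta=a$. Put $q=\cos\theta$. Let $z_0,\dots,z_j\in\mathbb R^{d-1}$ be the components of the points orthogonal to the line. We claim that

$$\sum_{i=1}^j|z_i-qz_{i-1}|^2\le(j+1)a^2. \tag{6}$$

If $y\ge\sqrt2$, then $q=0$ and $|z_i|\le\rho=a$, so (6) holds. Otherwise $R^2=2(1-q)\rho^2$, and we use the identity

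$$|z_i-qz_{i-1}|^2=q|z_i-z_{i-1}|^2+(1-q)^2|z_i|^2+q(1-q)\big(|z_i|^2-|z_{i-1}|^2\big).$$

The first two terms sum to at most $qR^2+(1-q)^2\rho^2=(1-q^2)\rho^2=a^2$. The last term telescopes to at most $q(1-q)\rho^2\le a^2$. This proves (6).

The map $(z_i)_{i\ge1}\mapsto(z_i-qz_{i-1})_{i\ge1}$ preserves volume. By (6), it sends the admissible sequences into a ball in dimension $j(d-1)$. By (1), this ball has volume at most

$$e^{d/2}\left(\frac{2\pi ea^2}{d-1}\right)^{j(d-1)/2}\le e^{d/2}\big(Cd\,v_da^{d-1}\big)^j.$$

The coordinates along the line contribute a factor of at most $(2ya)^j$. ∎

The hard example is a dumbbell next to a second cluster. In $\mathbb R^d$, put $H=d^3$ and

$$A=B(0,2)\ \cup\ [-3He_1,\,0]\ \cup\ B(-3He_1,2),\qquad A'=B(10e_1,2).$$

Let $f=\lambda$ on $(A\cup A')^{\oplus1}$, let $f=\lambda/2$ on the rest of $B(0,H)$, and let $f=0$ elsewhere. Here $\lambda$ is the normalizing constant. The pair is $(\lambda,1,1/2)$-separated by the sphere of radius $5$ about $10e_1$. Thus $\sigma=1$, $\Lambda=1$ and $T=n\lambda v_d$.

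**Theorem 3.** *Let $d\ge C$, let $f$ be this density, and let $1\le T\le d^d$. With probability at least $1-e^{-d}$, the following holds simultaneously for all $k\ge1$ and $\varepsilon>0$. If $G_1(k,\varepsilon)$ recovers $(A,A')$, then*

$$T\ \ge\ e^{-C\sqrt d}\;k\,W_1(d^5k)^d.$$

*On the same event, the statement holds for $G_\alpha$ and $W_\alpha$, for all $1\le\alpha\le2$ and $k\ge C\log n$.*

*Proof.* We have $H^d/2\le n\le(4dH)^d$, so $\log n$ is of order $d\log d$. Put $L_0=C\log n$ and $a=(d^3T)^{-1/d}$, and define $\varepsilon_0$ by $T\varepsilon_0^d=L_0$. Note that $\varepsilon_0\le2$. The following four events hold together with probability at least $1-e^{-d}$.

**(a)** Each of the three balls of radius $2$ contains a sample. This is because each has expected count $2^dT$.

**(b)** For every $x\in X$ and $r>0$, writing $\mu=n\mathcal F(B(x,r))$,

$$\mu/2-L_0\le|X\cap B(x,r)|\le2\mu+L_0.$$

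To see this, condition on $x$, apply Chernoff's inequality at one radius for each integer value of $\mu$, and use monotonicity in $r$.

**(c)** All samples in $B(0,12)$ are $\varepsilon_0$-linked through $X\cap B(0,H/2)$. This follows from Lemmas 3 and 4 at level $\lambda/2$, with $\kappa=L_0/4$ and $\delta=1/n$.

**(d)** There is no chain as in Lemma 6 about the first coordinate axis with $j=d^2$, for any $y=(1+1/d)^i$ such that $i\ge0$ is an integer and $ya\le30$. There are $O(d\log d)$ such values of $y$, all at most $60d$. For each, the expected number of chains is at most $ne^{d/2}(C/d)^{d^2}$.

Now suppose that $G_\alpha(k,\varepsilon)$ recovers the pair, and recall that $m=T\varepsilon^d$. By (a), there are core-points in $B(0,2)$ and in $A'$. They are not adjacent, so $\varepsilon<14$. By (b), the existence of a core-point gives

$$k\le2m+L_0. \tag{7}$$

*The two clusters are not merged.* Suppose that $m\ge32L_0$ and $k\le m/8$. By (b), every sample in $B(0,H/2)$ has count at least $m/4-L_0\ge k$. Since $\varepsilon\ge\varepsilon_0$, (c) then joins $A$ to $A'$, which is impossible. Therefore

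$$m<\max\{8k,\ 32L_0\},\qquad\text{and so}\qquad 3d^3m\le d^5k. \tag{8}$$

*The dumbbell is not split.* A simple path of core-points joins the two ends of $A$, with steps of length at most $\alpha\varepsilon<28$. More than $d^2$ consecutive vertices of this path have first coordinate in $[-2.5H,-1.5H]$.

Take the smallest $y$ in (d) with $ya\ge\alpha\varepsilon$. Since $w(1)=\infty$, (d) excludes $y=1$. Hence $\alpha\varepsilon>a$, and

$$y\le(1+1/d)\,\alpha\varepsilon/a\le\alpha(3d^3m)^{1/d}\le\alpha(d^5k)^{1/d}.$$

By (d), one of these vertices, say $x$, has a component $z$ orthogonal to the axis with $|z|>ya\,w(y)$. Therefore

$$|z|\ge\alpha\varepsilon\,w\big(\alpha(d^5k)^{1/d}\big),\qquad\text{that is,}\qquad\varepsilon^2W_\alpha(d^5k)^2\le\varepsilon^2+|z|^2. \tag{9}$$

*Case $m\ge32L_0$.* Here $k>m/8$ by (8). Since $x$ is a core-point, (b) gives $n\mathcal F(B(x,\varepsilon))\ge m/32$. Near $x$, the support of $f$ is the cylinder of radius $1$ about the axis. Let $u$ be uniform in $B(0,\varepsilon)$, with component $u_\perp$ orthogonal to the axis. Then $\mathbb P(|z+u_\perp|\le1)\ge1/32$.

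On the other hand, with probability at least $63/64$ we have both $|u_\perp|^2\ge(1-C/d)\varepsilon^2$ and $\langle z,u_\perp\rangle\ge-C|z|\varepsilon/\sqrt d$. The two events intersect, so $\varepsilon^2+|z|^2\le1+C/\sqrt d$. By (7) and (9),

$$T=m\varepsilon^{-d}\ge(k/3)\,e^{-C\sqrt d}\,W_\alpha(d^5k)^d.$$

*Case $m<32L_0$.* By (7), $k<65L_0$, so we need only consider $\alpha=1$. Write $w_0=w((d^5k)^{1/d})$. Since $|z|\le1$, (9) gives $\varepsilon\le1/w_0$. Moreover,

$$w_0^2\ge\frac{d}{8\log(d^5k)}\ge\frac{cd}{\log d},$$

so $W_1(d^5k)^d\le w_0^d\,e^{d/(2w_0^2)}\le d^Cw_0^d$. Finally, $\varepsilon>a$ means that $m>d^{-3}$. Thus

$$T=m\varepsilon^{-d}\ge d^{-3}w_0^d\ge d^{-C}\,k\,W_1(d^5k)^d.\qquad∎$$

**Remark 3.** The event in Theorem 3 does not depend on the parameters. The bound therefore applies to every data-driven choice of $k$ and $\varepsilon$, even one made with knowledge of $f$, and to every level of the HDBSCAN hierarchy.

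## 8. Parameter Tuning

We now optimize the threshold. Let $\varphi=(1+\sqrt5)/2$.

**Corollary 2.** *Fix $\gamma$, $\Lambda$ and $\delta$, and let $d\to\infty$ with $\log n\le d^{O(1)}$. The following values of $T$ are sufficient for all densities and manifolds allowed in Theorem 2, and necessary for the density of Theorem 3.*

| Procedure | Critical $T$ | Attained at |
|---|---|---|
| DBSCAN, best minPts | $\varphi^{\,d}\,e^{O(\sqrt d)}$ | $k=(1+1/\sqrt5)^{d/2}\,d^{O(1)}$ |
| DBSCAN, minPts $\le d^{O(1)}$ | $\big(\Theta(d/\log d)\big)^{d/2}$ | $k=\lceil\gamma^{-2}dL\rceil$ |
| Robust single linkage, best $\alpha\in[1,2]$ and $k\ge C\log n$ | $2^{d/2}\,e^{O(\sqrt d)}$ | $\alpha=\sqrt2$, $k=\lceil\gamma^{-2}L\rceil$ |

*Proof.* Put $x=k^{2/d}$. For $1<x\le2$,

$$\big(kW_1(k)^d\big)^{2/d}=x+\frac{x^2}{4(x-1)}=\frac32+\frac{5(x-1)}4+\frac1{4(x-1)}\ \ge\ \frac{3+\sqrt5}2=\varphi^2.$$

Equality holds at $x=1+1/\sqrt5$. For $x\ge2$ the left side equals $x+1$, which exceeds $\varphi^2$. Applying this bound at $d^5k$ in Theorem 3 gives necessity in the first row. Theorem 2 with $k=\lceil L(1+1/\sqrt5)^{d/2}\rceil$ gives sufficiency.

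If $k\ge2$ and $\log k=o(d)$, then $W_1(k)^2=(1+o(1))\,d/(8\log k)$. This gives the second row.

Finally, $w(y)\ge1/y$, with equality for $y\ge\sqrt2$. Hence $(kW_\alpha(k)^d)^{2/d}\ge x+1\ge2$, and the first inequality is an equality for $\alpha=\sqrt2$. This gives the third row. ∎

**Remark 4 (The question of Chaudhuri and Dasgupta).** Their theorem takes $\alpha\ge\sqrt2$, $k$ of order $\gamma^{-2}d\log n$, and $T$ of order $k\,2^d$. Theorem 1 shows that $\alpha=1$ also works with this $k$, and even with a value $d$ times smaller, once $T\ge k\,(Cd)^{d/2}$. Theorem 3 shows that it fails at their sample size, and indeed at $T=B^d$ for every fixed $B\ge1$ and all large $d$.

At $T$ of order $k\,2^d$, the threshold is $W_\alpha(k)=2$. For DBSCAN this gives $k=(12/11)^{d/2+o(d)}$. For $k$ a sufficiently large polynomial in $d$, it gives the critical linking factor

$$\alpha=\sqrt{6-2\sqrt6}\approx1.049.$$

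## 9. Conclusion

DBSCAN recovers clusters on manifolds with minPts of order $\log n$, uniformly in the dimension. Using one radius for both counting and linking nevertheless has a cost in samples. This cost is superexponential in $d$ when minPts is polynomial, and no tuning brings it below $\varphi^{d+o(d)}$. Enlarging the linking radius by five percent already restores the sample size of Chaudhuri and Dasgupta with polynomial minPts.

Our results concern growth in $d$, and the universal constants have not been optimized. The sharp thresholds assume that $\|f\|_\infty/\lambda$ is subexponential in $d$ and that the reach is large compared with $\sigma\sqrt d$. Theorem 1 needs neither assumption. The exact threshold for exponentially large minPts without these assumptions remains open.

# Appendix

## A. Proof of Lemma 3

We may assume that $\mathcal L$ is nonempty. Put $t=\rho/(4d)$, and let $\mathcal N$ be a maximal subset of $\mathcal L$ with pairwise distances greater than $t$. The balls $B(a,t/2)$, $a\in\mathcal N$, are disjoint. By (3), each has probability at least $c\lambda v_d(t/2)^d$. Condition 2 gives $n\lambda v_d(2\rho)^d\ge1$ and $n\ge s$. Hence $|\mathcal N|\le Cn(16d)^d$.

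Fix $a\in\mathcal N$ and two sample indices, and condition on those two samples. Take an independent $\mathrm{Poisson}(n/2)$ number of the remaining samples. This is possible except with probability $Ce^{-cn}$. It yields a Poisson process of intensity $nf/2$, which is at least $n\lambda/2$ on the patch. By condition 3, if both fixed samples lie in $\Omega_a(\rho)$, they are $R$-linked through $X\cap\Omega_a(\rho)$ except with probability $Ce^{-cs}$. By condition 2, the ball $B(a,\rho-2t)$ contains a sample except with probability $e^{-s}$.

A union bound makes all these statements hold together, with failure probability at most $Cn^3(16d)^de^{-cs}\le\delta/2$. On this event each set $X\cap\Omega_a(\rho)$ is connected by steps of length at most $R$. Two such sets share a sample whenever $|a-a'|\le2t$.

Let $A\subseteq\mathcal L$ be connected. The finitely many closed balls $B(a,t)$, $a\in\mathcal N$, that meet $A$ cover it, so their intersection graph is connected. Take $Y$ to be the union of the corresponding sets $X\cap\Omega_a(\rho)$. ∎

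## B. Proof of Lemma 4

Write $\Omega=\Omega_a(\rho)$, and let $x,y$ be the two points. We may assume that $\Psi_a$ stretches lengths by at most $1.1$.

First suppose that $d\le d_0$, where $d_0$ is a universal constant chosen below. In the chart, place balls of radius $\varepsilon/6$ at spacing at most $\varepsilon/6$ along the segment from $x$ to $y$. Each meets the chart domain in a set containing a ball of radius $\varepsilon/12$. All of them contain Poisson points except with probability $C\sqrt d\,e^{-12^{-d}\kappa}$, and then $x$ and $y$ are linked.

From now on $d>d_0$. We measure volume in units of $v$, writing $|U|=\operatorname{vol}(U)/v$, and all integrals use this normalization. Put

$$N(z)=B(z,\varepsilon)\cap\Omega,\qquad q(U)=\int_U|N(z)\setminus U|\,dz.$$

Note that $|\Omega|\le(2\sqrt d)^d$.

**Step 1. There is a universal $c_1>0$ such that $c_1\le|N(z)|\le2$ for all $z\in\Omega$.**

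The upper bound follows from (3). For the lower bound, put $b=\Psi_a^{-1}(z)$. Let $u$ be uniform in the ball of radius $(1-1/d)\varepsilon$ in $T_zM$, and put $z'=\Psi_z(u)$. Then $|z'-z|\le\varepsilon$. It suffices to show that $|\Psi_a^{-1}(z')|\le\rho$ with probability bounded below.

This always holds if $|b|\le\rho/2$. Otherwise, since $\Psi_a^{-1}$ is an orthogonal projection,

$$|\Psi_a^{-1}(z')|^2\le|b|^2+2\langle b,u\rangle+C\rho\varepsilon^2/\tau+\varepsilon^2\le\rho^2+2\langle b,u\rangle+2\varepsilon^2.$$

The vector $b+Dg_a(b)b$ lies in $T_zM$ and is within $C\rho|b|/\tau$ of $b$. So the projection of $b$ onto $T_zM$ has length at least $|b|/2\ge\sqrt d\,\varepsilon/4$. Thus $\langle b,u\rangle\le-\varepsilon^2$ whenever the coordinate of $u$ in that direction is at most $-4\varepsilon/\sqrt d$. As $d\to\infty$, the probability of this event tends to a positive Gaussian tail probability.

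**Step 2. If $U\subseteq\Omega$ and $|U|\le20^d$, then $q(U)\ge c_1|U|/2$.**

Let $K$ be the self-adjoint operator on $L^2(\Omega)$ with kernel $\mathbf 1\{|z-z'|\le\varepsilon\}$, and put $j=5000$. A chain of $j$ steps from $z$ stays in $B(z,j\varepsilon)$. On this ball the chart $\Psi_z$ multiplies volumes by at most $2$, provided that $\rho/\tau$ is small enough. Its inverse does not increase distances. Therefore

$$K^j\mathbf 1_U(z)\le2^j\,\mathbb P\Big(\xi_1+\dots+\xi_j\in\Psi_z^{-1}\big(U\cap B(z,j\varepsilon)\big)\Big),$$

where the $\xi_i$ are independent and uniform in the $\varepsilon$-ball of $T_zM$.

By (1), the density of $\xi_i$ is at most $C\sqrt d$ times the centered Gaussian density with covariance $\varepsilon^2I/d$. So the sum has density at most $(C\sqrt d)^j(e/j)^{d/2}/v$. Since $20\sqrt{e/j}<1/2$, we obtain $K^j\mathbf 1_U\le(C\sqrt d)^j2^{-d}$.

As $j$ is even, Jensen's inequality for the spectral measure gives

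$$\frac{\langle\mathbf 1_U,K\mathbf 1_U\rangle}{|U|}\le\left(\frac{\langle\mathbf 1_U,K^j\mathbf 1_U\rangle}{|U|}\right)^{1/j}\le C\sqrt d\;2^{-d/j}\le\frac{c_1}2$$

for $d_0$ large. The claim follows because $q(U)=\int_U|N(z)|\,dz-\langle\mathbf 1_U,K\mathbf 1_U\rangle$.

**Step 3. Every measurable $U\subseteq\Omega$ satisfies $q(U)\ge5^{-d}\min\{|U|,|\Omega\setminus U|\}$.**

Let $V$ and $V'$ be the preimages of $U$ and $\Omega\setminus U$ in the chart. Divide the segment from $u\in V$ to $u'\in V'$ into $\ell=\lceil3\sqrt d\rceil$ equal steps. Each step has length at most $\varepsilon$ when mapped to $M$, and at least one step goes from $V$ to $V'$. The linear map from $(u,u')$ to the endpoints of a given step has determinant $\ell^{-d}$. Hence

$$\operatorname{Leb}(V)\operatorname{Leb}(V')\le\ell^{d+1}v^2q(U).$$

The larger factor on the left is at least $d^{d/2}v/2$. The smaller is at least $1.1^{-d}v\min\{|U|,|\Omega\setminus U|\}$. Since $\ell\le4\sqrt d$, the claim follows for $d_0$ large.

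**Step 4. With high probability, all components are large.**

Let $\mathcal P_0$ be an independent half of the Poisson process, with intensity $\nu=\frac\kappa2|\cdot|$. For fixed $z$, apply Lemma 1 with $U_0=N(z)$ and $\Delta=\kappa$. If the resulting set has $|U|\le20^d$, then Steps 1 and 2 show that the exponent in Lemma 1 is at least

$$(c_1\kappa/16-1/2)\,|U|\ge c\kappa.$$

By Markov's inequality, this has probability at most $e^{-c\kappa}$.

Apply this to $x$, to $y$, and, by the Mecke formula, to every point of $\mathcal P_0$. Except with probability $(2+\kappa|\Omega|)e^{-c\kappa}$, every component of the $\varepsilon$-graph on $\mathcal P_0\cup\{x,y\}$ has an $\varepsilon$-neighborhood in $\Omega$ of measure greater than $20^d$.

Let $Z$ be the part of $\Omega$ outside all these neighborhoods. By Step 1, $\mathbb E|Z|\le|\Omega|e^{-c_1\kappa/2}$. So $|Z|\le1$ except with that probability.

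The patch is covered by $(9\sqrt d)^d$ sets of diameter at most $\varepsilon$, and each of these meets at most one component. Hence there are at most $(9\sqrt d)^d$ components.

**Step 5. Sprinkling merges the components.**

Split the other half of the process into $J=\lceil d\log_2(9\sqrt d)\rceil$ independent processes. Each has intensity $\nu=\kappa'|\cdot|$, where $\kappa'=\kappa/(2J)\ge1$. Add them one at a time, and group the components of Step 4 into classes according to whether they have been linked so far.

Suppose there are at least two classes, and fix one. Its neighborhood, and the union of the neighborhoods of the other classes, each have measure at least $20^d$. Together they cover $\Omega\setminus Z$. Splitting their overlap equally gives a partition $\Omega\setminus Z=V_1\sqcup V_2$ with $|V_i|\ge20^d/2$. Every point of $V_1$ is within $\varepsilon$ of the fixed class, and every point of $V_2$ is within $\varepsilon$ of another class. By Steps 1 and 3,

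$$I:=\int_{V_1}|N(z)\cap V_2|\,dz\ \ge\ q(V_1)-2|Z|\ \ge\ 4^d/2-2\ \ge\ 3^d.$$

Let $Y$ be the part of $V_2$ within $\varepsilon$ of a new point in $V_1$. If $Y$ contains a new point, the fixed class merges with another. The probability that $\nu(Y)\ge\kappa'I/8$ and $Y$ contains no new point is at most $e^{-\kappa'I/8}$.

For the remaining case, apply Lemma 1 on $V_1\cup V_2$, with $U_0=V_1$ and $\Delta=2\kappa'$. If $Y$ contains no new point, then $U=V_1\cup Y$ and $Q(U)\ge\kappa'^2I-\Delta\nu(Y)$. The exponent in Lemma 1 is then at least $\kappa'I/4-\nu(Y)$. So the probability that $\nu(Y)<\kappa'I/8$ and $Y$ contains no new point is also at most $e^{-\kappa'I/8}$.

Thus a given class fails to merge with probability at most $2e^{-\kappa'3^d/8}\le2e^{-\kappa}$. When all classes merge, their number at least halves, so after $J$ such rounds only one remains. The total failure probability in Steps 4 and 5 is at most $\kappa(2d)^{Cd}e^{-c\kappa}$. By the assumption on $\kappa$, this is at most $e^{-c\kappa/2}$. ∎

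## C. Proof of Lemma 5

Put $r=2\rho\sin(\theta/2)$ and $\rho_-=\max\{0,\rho-r^2/\rho\}$, and let $\Sigma$ be the shell $\{\rho_-\le|z|\le\rho\}$. Suppose that two points of $\Sigma$ have norms $s\ge s'$ and make an angle at most $\theta$. Their squared distance is at most

$$(s-s')^2+ss'\,\frac{r^2}{\rho^2}\ \le\ (\rho-s')\frac{r^2}\rho+s'\,\frac{r^2}\rho\ =\ r^2. \tag{10}$$

Since $r/\rho\ge c/\sqrt d$, the shell occupies a fraction at least $c$ of the ball.

Let $\omega$ be the uniform probability on the unit sphere, and let $p$ be the measure of a cap of angular radius $\theta$. Comparing the cap with its flat base and using (1),

$$p\ge\frac{v_{d-1}\sin^{d-1}\theta}{d\,v_d}\ge\frac{c\,\sin^{d-1}\theta}{\sqrt d}.$$

Split $\mathcal P$ into three independent processes $\mathcal P_1,\mathcal P_2,\mathcal P_3$ of equal intensity. For each of them, the expected number of points of $\Sigma$ within angle $\theta$ of a given direction is

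$$\kappa_0\ge\frac{c\,\kappa}{\theta\sqrt d}.$$

**Step 1. Reaching the shell.**

Suppose that $|z|<\rho_-$, which forces $r<\rho$. Let $z^*$ be the point of norm $\rho_-$ on the ray through $z$, using any ray if $z=0$. Let $E$ be the set of points with norm in $(\rho_-,\rho]$ that lie within angle $\theta$ of $z^*$. By (10), $E\subseteq B(z^*,r)$. So the translate $E+z-z^*$ lies in $B(z,r)$.

For $u\in E$, the point $u+z-z^*$ has norm at least $|u|-(\rho_--|z|)>|z|$. It also lies on the segment from $u$ to $u-z^*$, and hence in $B(0,\rho)$. So, except with probability $e^{-\kappa_0}$, some point of $\mathcal P_1$ is within $r$ of $z$ and has larger norm.

The expected size of $\mathcal P_1$ is at most $\kappa/\sin^d\theta\le\kappa(2\sqrt d)^d$. Apply the preceding bound to the two given points and, by the Mecke formula, to all points of $\mathcal P_1$. Except with probability $(2+\kappa(2\sqrt d)^d)e^{-\kappa_0}$, repeated outward steps link the given points to points $x',y'\in\Sigma$. Condition on $\mathcal P_1$.

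**Step 2. Expansion on the sphere.**

Fix $\theta'\in[\theta/2,\theta]$ and put $j=\lceil2\pi/\theta\rceil$. Any two points of the sphere can be joined by exactly $j$ steps, each of angle exactly $\theta'$. Indeed, since $d\ge3$, two steps reach every angle in $[0,2\theta']$. By induction, $i\ge2$ steps reach every angle in $[0,\min\{i\theta',\pi\}]$.

Choose such a path measurably between two independent uniform points, and apply an independent uniform rotation to it. The endpoints remain independent and uniform. Each step has the rotation-invariant law $\mathbb P_{\theta'}$ on pairs $(\xi,\xi')$ at angle $\theta'$. A path from a set $U$ to its complement must leave $U$ at some step, so

$$\omega(U)(1-\omega(U))\le j\,\mathbb P_{\theta'}(\xi\in U,\ \xi'\notin U).$$

Let $N(z)$ be the cap of angular radius $\theta$ about $z$. At least half its measure lies at angle at least $\theta/2$ from $z$. Averaging over $\theta'$ gives

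$$\int_U\omega(N(z)\setminus U)\,d\omega(z)\ \ge\ c\,\theta\,p\,\omega(U)\qquad\text{whenever }\omega(U)\le2/3. \tag{11}$$

**Step 3. Growing and joining.**

The directions of the points of $\mathcal P_2\cap\Sigma$ form a Poisson process of intensity $\nu=(\kappa_0/p)\,\omega$. Apply Lemma 1 with $\Delta=\kappa_0$, starting from the cap about the direction of $x'$. If the resulting set has $\omega(U)\le2/3$, then (11) gives $Q(U)\ge c\theta\kappa_0\,\nu(U)$. Since $\nu(U)\ge\kappa_0$, the exponent in Lemma 1 is then at least

$$c\theta\kappa_0-1\ge c\kappa/\sqrt d.$$

The same argument applies to $y'$. So, except with probability $2e^{-c\kappa/\sqrt d}$, both explored sets have measure greater than $2/3$, and their intersection has measure at least $1/3$.

Except with probability $e^{-\kappa_0/3}$, some point of $\mathcal P_3\cap\Sigma$ has its direction in this intersection. By (10), that point is $r$-linked to both $x'$ and $y'$. Since $\kappa\ge Cd^2$, the failure probabilities sum to at most $e^{-c\kappa/\sqrt d}$. ∎
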